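# On hidden convexity under restricted maximal monotonicity: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted maximal monotonicity, the degenerate proximal point method and the augmented Lagrangian method for a non-convex function $f$ reduce to resolvent iterations of a maximally monotone operator. We ask whether this operator must be the subdifferential of a convex function. The answer depends on the dimension $d$ of the eliminated kernel. It is yes if $f$ is the sum of a $C^{d+1}$ function and a lower semi-continuous semialgebraic function, with no coercivity or second-order condition. It is no in $C^{d,\alpha}$ for every $\alpha<1$, where the operator can be a rotation. We also determine exactly which monotone matrices arise in each Hölder class. As a consequence, the worst-case feasibility rate of the augmented Lagrangian method jumps from $1/k$ to about $1/\sqrt{ek}$ at the threshold.

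## 1. Introduction

### 1.1. Motivation

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semi-continuous (lsc), with limiting subdifferential $\partial f$. Let $B:\mathbb R^n\to\mathbb R^m$ be linear and surjective, with
$$d:=\dim\ker B\ge 1 .$$
The proximal point method (PPM) with the degenerate preconditioner $\mathcal Q=B^\top B$ is
$$x^{k+1}\in\mathcal Tx^k,\qquad \mathcal T:=(\partial f+\mathcal Q)^{-1}\mathcal Q. \tag{1.1}$$
The augmented Lagrangian method (ALM) for $\min\{f(u):Bu=0\}$, with subproblems solved to stationarity and the penalty parameter absorbed into $f$, is
$$0\in\partial f(u^{k+1})+B^\top(Bu^{k+1}-q^k),\qquad q^{k+1}=q^k-Bu^{k+1}. \tag{1.2}$$
Both schemes are driven by the *reduced operator*
$$\mathcal M_f:=B\triangleright\partial f=\big(B\circ(\partial f)^{-1}\circ B^\top\big)^{-1},$$
in the sense that $Bx^{k+1}\in J_{\mathcal M_f}(Bx^k)$ and $q^{k+1}\in J_{\mathcal M_f^{-1}}q^k$.

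Xue and Zhang [24] showed that the analysis of these reduced iterations needs only the maximal monotonicity of $\mathcal M_f$. They call this *restricted maximal monotonicity*, and they give two non-convex ALM examples that satisfy it. In both, $\mathcal M_f$ turns out to be the subdifferential of a convex function $\varphi$, so the multipliers are exactly those produced by the convex objective $\varphi\circ B$. We call this property *hidden convexity*.

Those examples have $m=1$, where every maximally monotone operator is a subdifferential. For $m\ge2$ there is a real question:

> *Does restricted maximal monotonicity force hidden convexity? Or can a minimization problem, once its kernel variables are eliminated, behave like a rotation?*

### 1.2. Related works

For $d=0$ the answer is the theorem of Poliquin [19], extended by Correa, Jofré and Thibault [9]: a proper lsc function with a monotone subdifferential is convex.

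The reduction of the degenerate PPM to a parallel composition is due to Bredies, Chenchene, Lorenz and Naldi [8]. Convergence under weaker forms of monotonicity is studied in [2, 11]. Closest to our question, Li, Rockafellar and Sun [17] identify $\mathcal M_f$ with the subdifferential of the value function when $f$ is convex and has a nonempty bounded set of partial minimizers. For non-convex $f$ this identification can fail (Example 1).

In symplectic geometry, a smooth $f$ is called a generating family of $\operatorname{gra}\mathcal M_f$. The generated set is Lagrangian under transversality or constant-rank hypotheses [21]. Restricted maximal monotonicity supplies neither.

Our tools come from Morse–Sard theory. We use Yomdin's polynomial approximation method [25] and Bates's density argument [5]. The counterexamples draw on Whitney's example [23] and on the constructions of functions with prescribed gradient by Alberti [1] and Balogh [4]. To our knowledge, the question above has not been considered before.

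### 1.3. Contributions and organization

Sect. 2 introduces an integer $\operatorname{rot}\mathcal M$, which counts the independent planes in which a maximally monotone operator rotates. It vanishes exactly for subdifferentials.

Theorem 3.3 shows that, if $f$ is $C^{r,\alpha}$ with $r\ge2$, up to a semialgebraic summand, then
$$(r+\alpha-1)\operatorname{rot}\mathcal M_f<d .$$
This gives a degenerate version of Poliquin's theorem. The main step is a Morse–Sard lemma for equations with a merely Lipschitz right-hand side (Lemma 3.1).

Theorem 4.4 and Corollary 4.5 show that the inequality is sharp for all values of the parameters, and that it is the only obstruction for monotone matrices. If $\nabla f$ is only Lipschitz, there is no obstruction at all: one kernel variable produces every Lipschitz monotone map. For $m\ge2$ the answer to our question is as follows.

| Kernel | Hidden convexity is forced in | It can fail in |
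|---|---|---|
| $d=1$ | $C^2$ | $C^{1,1}$ |
| $2\le d<\infty$ | $C^{d,1}$ | $C^{d,\alpha}$, for every $\alpha<1$ |
| $d=\infty$ | no smoothness class | continuous polynomials |

Sect. 5 derives the exact worst-case rate of the ALM in each Hölder class.

### 1.4. Notations, assumptions and preliminaries

We follow [20, 24]. Thus $J_{\mathcal M}=(\mathcal I+\mathcal M)^{-1}$, and $\Gamma_0$ denotes the proper lsc convex functions. For an integer $r\ge1$ and $\alpha\in[0,1]$, $C^{r,\alpha}$ is the class of $C^r$ maps whose $r$-th derivative is locally $\alpha$-Hölder, so $C^{r,0}=C^r$. Outer Lebesgue measure is written $|\cdot|$. The letter $K$ denotes a constant that may change from line to line.

**Assumption 1** [Restricted maximal monotonicity]. $\mathcal M_f$ is maximally monotone.

**Assumption 2** [Regularity]. $f=f_1+f_2$, where $f_1\in C^{r,\alpha}(\mathbb R^n)$ with $r\ge2$, and $f_2$ is proper, lsc and semialgebraic (possibly zero).

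**Fact 1.** The following hold.

(i) [18, Corollary 10.c] A map on $\mathbb R^m$ equals $J_{\partial\varphi}$ for some $\varphi\in\Gamma_0(\mathbb R^m)$, if and only if it is nonexpansive and is the gradient of a convex function.

(ii) [10, Sect. 6.6] For every Lipschitz map $g$ on $\mathbb R^m$ and every $\varepsilon>0$, there is a $C^1$ map $\bar g$ with $g=\bar g$ and $Dg=D\bar g$ outside a set of measure at most $\varepsilon$.

(iii) [7, Proposition 4, Corollary 9] Let $h$ be proper, lsc and semialgebraic, and let $i\ge1$. Then $\operatorname{dom}h$ is a finite union of $C^i$ submanifolds $X$ such that $h|_X$ is $C^i$ and $\partial h(x)\subseteq\nabla(h|_X)(x)+(T_xX)^\perp$ for all $x\in X$.

(iv) [16, Sect. 1] For every semialgebraic family of subsets of a Euclidean space, there are $\nu\in\mathbb N$ and $\mu\ge1$ with the following property. Each member is a union of at most $\nu$ pieces, and any two points $x,x'$ of a piece are joined within that piece by an arc of length at most $\mu\|x-x'\|$.

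**Remark 1.** Consider the polynomial maps $R$ of degree at most $\rho$ between two fixed Euclidean spaces. The sets $\{x:\|DR(x)\|\le1\}$ form a semialgebraic family. By Fact 1-(iv), each is a union of at most $\nu$ pieces on which $R$ is $\mu$-Lipschitz, with $\nu$ and $\mu$ independent of $R$.

## 2. Basic properties of the reduced operator

### 2.1. Characterization of the operator $\mathcal M_f$

Choose a linear isomorphism $V:\mathbb R^m\times\mathbb R^d\to\mathbb R^n$ with $BV(s,t)=s$. Replacing $(f,B)$ by $(f\circ V,BV)$ changes neither $\mathcal M_f$ nor Assumption 2. From now on we therefore take $B(s,t)=s$, so that
$$p\in\mathcal M_fs\iff(p,0)\in\partial f(s,t)\ \text{ for some }t\in\mathbb R^d. \tag{2.1}$$
In these coordinates, $\mathcal T(z,t')=\{(s,t):(z-s,0)\in\partial f(s,t)\}$.

### 2.2. Rotation index

Let $\mathcal M$ be maximally monotone on $\mathbb R^m$ and let $c>0$. The Yosida approximation $Y_c=(\mathcal I-J_{c\mathcal M})/c$ is Lipschitz on $\mathbb R^m$, and
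$$Y_c(s+cp)=p,\qquad\forall(s,p)\in\operatorname{gra}\mathcal M. \tag{2.2}$$

**Definition 2.1** (rotation index). $\operatorname{rot}\mathcal M:=\frac12\operatorname*{ess\,sup}_{z}\operatorname{rank}\big(DY_1(z)-DY_1(z)^\top\big)$.

Skew matrices have even rank, so this is an integer.

**Lemma 2.2.** *For a maximally monotone $\mathcal M$, the following hold.*

(i) *$\operatorname{rot}\mathcal M=0$, if and only if $\mathcal M=\partial\varphi$ for some $\varphi\in\Gamma_0(\mathbb R^m)$.*

(ii) *If $\mathcal M$ is a matrix, then $\operatorname{rot}\mathcal M=\frac12\operatorname{rank}(\mathcal M-\mathcal M^\top)$.*

(iii) *The map $\phi_c:=\mathcal I+(c-1)Y_1$ is a bi-Lipschitz bijection of $\mathbb R^m$. For almost every $z$, the skew parts of $DY_c(\phi_c(z))$ and $DY_1(z)$ have equal rank.*

*Proof.* (i) By mollification, a Lipschitz map on $\mathbb R^m$ is a gradient if and only if its Jacobian is symmetric almost everywhere. Apply Fact 1-(i) to the monotone nonexpansive map $J_{\mathcal M}=\mathcal I-Y_1$.

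(ii) We have $J_{\mathcal M}-J_{\mathcal M}^\top=J_{\mathcal M}(\mathcal M^\top-\mathcal M)J_{\mathcal M}^\top$.

(iii) By (2.2), $\phi_c(s+p)=s+cp$ for $(s,p)\in\operatorname{gra}\mathcal M$. Hence $\phi_c^{-1}=\mathcal I+(1-c)Y_c$ and $Y_c\circ\phi_c=Y_1$. Almost everywhere, $D\phi_c$ is invertible and the chain rule gives
$$D\phi_c^\top\,(DY_c\circ\phi_c)\,D\phi_c=D\phi_c^\top DY_1=DY_1+(c-1)DY_1^\top DY_1 .$$
Taking skew parts proves the claim. ∎

### 2.3. Two elementary cases

Hidden convexity is easy to obtain when the kernel variable is under control.

**Proposition 2.3.** *Under Assumption 1, $\operatorname{rot}\mathcal M_f=0$ if either of the following holds:*

(i) *$f(s,t)$ is level-bounded in $t$, locally uniformly in $s$;*

(ii) *$f\in C^1$ and $\mathcal T$ has a Lipschitz selection.*

*Proof.* (i) By [20, Theorems 1.17 and 10.13], the value function $v=\min_tf(\cdot,t)$ is proper and lsc, and $\partial v\subseteq\mathcal M_f$. So $\partial v$ is monotone, and $v$ is convex by Poliquin's theorem [20, Theorem 12.17]. Maximality of $\partial v$ gives $\mathcal M_f=\partial v$.

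(ii) Let $(s(z),t(z))\in\mathcal T(z,0)$ be Lipschitz, so that $z-s(z)=Y_1(z)$. By the chain rule, $z\mapsto f(s(z),t(z))+\frac12\|z-s(z)\|^2$ has gradient $Y_1$ almost everywhere. Hence $Y_1$ is a gradient. ∎

### 2.4. Examples

Without such control, the convex potential may have nothing to do with the value function.

**Example 1.** Let $m=d=1$ and $f(s,t)=\frac12s^2+(1+s^2)\,t^3/\sqrt{1+t^6}$. Then $\partial_tf=0$ only at $t=0$, so $\mathcal M_f=\mathcal I$. The value function is $-1-\frac12s^2$, which is strictly concave.

In contrast with Poliquin's theorem, maximality must be assumed, even for polynomials.

**Example 2.** Let $m=2$, $d=1$ and
$$f(s,t)=s_1^2s_2-s_1s_2^2+\tfrac13t^3+t\,\|s\|^2\|s-e_1\|^2\|s-e_2\|^2 .$$
Then $\operatorname{gra}\mathcal M_f=\{(0,0),(e_1,e_2),(e_2,-e_1)\}$. This set is monotone but not cyclically monotone.

## 3. Hidden convexity above the threshold

In general, the solutions $t$ of (2.1) may be degenerate for every $s$ and may admit no continuous selection. We therefore have to differentiate (2.1) without an implicit function.

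### 3.1. A Morse–Sard lemma with a Lipschitz right-hand side

The next lemma says that the linearized equation is solvable in most directions.

**Lemma 3.1.** *Let $G$ be a $C^{\rho,\alpha}$ map from an open subset of $\mathbb R^m\times\mathbb R^d$ to $\mathbb R^n$, where $\rho\ge1$, and put $\beta=\rho+\alpha$. Let $g:\mathbb R^m\to\mathbb R^n$ be Lipschitz. Then, for almost every $z$ and for every $t$ with $G(z,t)=g(z)$, the codimension $\ell$ of*
$$W(z,t):=\big\{h\in\mathbb R^m:(Dg(z)-D_zG(z,t))h\in\operatorname{ran}D_tG(z,t)\big\}$$
*satisfies $\ell=0$ or $\ell\beta<\dim\ker D_tG(z,t)$.*

*Proof.* By Fact 1-(ii), we may assume $g\in C^1$. Since $C^\rho\subseteq C^{\rho-1,1}$ for $\rho\ge2$, we may also assume that $\alpha>0$ or $\beta=1$. There are four steps.

**Step-1: Local normal form.** Put $\Phi(z,t)=G(z,t)-g(z)$, so that $\ell=\operatorname{rank}D\Phi-\operatorname{rank}D_t\Phi$. Fix $j\ge0$ and $\ell\ge1$ with
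$$e:=d-j\le\ell\beta .$$
We must show that the zeros of $\Phi$ with $\operatorname{rank}D_t\Phi=j$ and $\operatorname{rank}D\Phi=j+\ell$ have a null $z$-projection.

At such a zero, $D_t\Phi$ has an invertible $j\times j$ submatrix. It can be bordered by $\ell$ rows and $\ell$ of the $z$-columns to an invertible submatrix of $D\Phi$. Fix one of the finitely many choices of these rows and columns. The corresponding set of zeros is $\sigma$-compact, so its projection is measurable. By Fubini's theorem, we may freeze the unused coordinates of $z$. We also discard the unused rows.

Now $z\in\mathbb R^\ell$ and $t=(t',w)\in\mathbb R^j\times\mathbb R^e$, while $G=(G_1,G_2)$ and $g=(g_1,g_2)$ take values in $\mathbb R^j\times\mathbb R^\ell$. It suffices to treat the set
$$Z=\{\Phi=0,\ \operatorname{rank}D_t\Phi=j,\ D_{t'}G_1\text{ and }D_{(z,t')}\Phi\text{ invertible}\}$$
near one of its points $(z_0,t_0',w_0)$. If $e=0$, this point is isolated, so let $e\ge1$.

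Take $a=(z,G_1)$ and $w$ as local $C^{\rho,\alpha}$ coordinates, and write $G_2=\Psi(a,w)$. The equation $\Phi=0$ becomes
$$a=(z,g_1(z)),\qquad\Psi(a,w)=g_2(z), \tag{3.1}$$
and the rank condition becomes $D_w\Psi=0$. Let $A$ be the value of $D_a\Psi$ at the base point. Invertibility of $D_{(z,t')}\Phi$ means that $z\mapsto A(z,g_1(z))-g_2(z)$ has an invertible derivative at $z_0$.

Hence (3.1) is locally equivalent to $z=\sigma(w)$ and $a=a_w:=(\sigma(w),g_1(\sigma(w)))$, with $\sigma\in C^1$. Let $\nu,\mu$ be the constants of Remark 1 for maps $\mathbb R^{\ell+j+e}\to\mathbb R^\ell$ of degree at most $\rho$. The same invertibility, together with $\Psi(a_w,w)=g_2(\sigma(w))$, gives $\kappa>0$ such that
$$8\mu\kappa\|a_w-a_{\tilde w}\|\le\big\|\Psi(a_w,w)-\Psi(a_{\tilde w},\tilde w)-A(a_w-a_{\tilde w})\big\| \tag{3.2}$$
for all $w,\tilde w$ in a small closed cube $I_0$ centred at $w_0$.

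Shrink $I_0$ so that all points $(a_w,\tilde w)$ lie in a closed ball, inside the domain of $\Psi$, on which $\|D_a\Psi-A\|\le\kappa$. Then (3.2) implies
$$\kappa\|\sigma(w)-\sigma(\tilde w)\|\le\kappa\|a_w-a_{\tilde w}\|\le\|\Psi(a_w,w)-\Psi(a_w,\tilde w)\|. \tag{3.3}$$
It remains to prove that $|\sigma(E)|=0$, where
$$E:=\{w\in I_0:(D_w\Psi)(a_w,w)=0\}.$$
By implicit differentiation of (3.1), the derivative of $w\mapsto a_w$ vanishes on $E$.

**Step-2: Flat points have a null image.** Let $E^*$ be the set of $w\in I_0$ at which $\|\sigma(\tilde w)-\sigma(w)\|=o(\|\tilde w-w\|^\beta)$. Given $\varepsilon>0$, it lies in the increasing union of the sets
$$E_i=\{w\in I_0:\|\sigma(\tilde w)-\sigma(w)\|\le\varepsilon\|\tilde w-w\|^\beta\ \text{ for all }\tilde w\in I_0\text{ with }\|\tilde w-w\|\le1/i\}.$$
Cutting $I_0$ into cubes of small side $\delta$ gives
$$|\sigma(E_i)|\le K\delta^{-e}(\varepsilon\delta^\beta)^\ell\le K\varepsilon^\ell,$$
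with $K$ independent of $i$ and $\varepsilon$. Thus $|\sigma(E^*)|=0$.

If $\beta=1$, then $E\subseteq E^*$ and the proof is complete. From now on, $\alpha>0$ and $\beta>1$.

**Step-3: Almost every point of $E$ is flat.** For $1\le i<\rho$, the map $w\mapsto(D_w^i\Psi)(a_w,w)$ is $C^1$, and its derivative on $E$ is $(D^{i+1}_w\Psi)(a_w,w)$. The derivative of a $C^1$ map vanishes almost everywhere on its zero set. By induction, $(D_w^i\Psi)(a_w,w)=0$ for all $1\le i\le\rho$ on a set $E'\subseteq E$ with $|E\setminus E'|=0$. Taylor's formula and (3.3) yield
$$\|\sigma(\tilde w)-\sigma(w)\|\le K\|\tilde w-w\|^\beta,\qquad\forall w\in E',\ \tilde w\in I_0. \tag{3.4}$$

Let $w\in E'$ be a density point of $E'$, and fix $N\in\mathbb N$. If $\delta=\|\tilde w-w\|$ is small enough, each point $w+\frac iN(\tilde w-w)$, $0<i<N$, is within $\delta/N$ of a point of $E'$. Summing (3.4) along the resulting chain from $w$ to $\tilde w$ gives
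$$\|\sigma(\tilde w)-\sigma(w)\|\le KN(3\delta/N)^\beta .$$
Since $\beta>1$ and $N$ is arbitrary, $w\in E^*$. Therefore $|E\setminus E^*|=0$.

**Step-4: Null subsets of $E$ have a null image.** Let $I\subseteq I_0$ be a cube of side $\delta$ and centre $\bar w$. Let $P$ be the Taylor polynomial of $\Psi$ of degree $\rho$ at $(a_{\bar w},\bar w)$. Since $w\mapsto a_w$ is Lipschitz, at the points $(a_w,w)$, $w\in I$, we have
$$\|P-\Psi\|\le K\delta^\beta,\qquad\|DP-D\Psi\|\le\varepsilon:=K\delta^{\beta-1}.$$
Suppose $\delta\le1$ is so small that $\varepsilon\le\kappa$. Then the polynomial map
$$R(a',w'):=P\Big(\frac{a'}{4\kappa},\frac{w'}{2\varepsilon}\Big)-\frac{Aa'}{4\kappa}$$
satisfies $\|DR\|\le1$ at the points $(4\kappa a_w,2\varepsilon w)$, $w\in E\cap I$.

By Remark 1 and (3.2), $E\cap I$ splits into at most $\nu$ parts, in each of which
$$8\mu\kappa\|a_w-a_{\tilde w}\|\le\mu\big(4\kappa\|a_w-a_{\tilde w}\|+2\varepsilon\|w-\tilde w\|\big)+2K\delta^\beta .$$
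Absorbing the first term on the right, we see that the $\sigma$-image of each part has diameter at most $K\delta^\beta$. Hence
$$|\sigma(E\cap I)|\le K\delta^{\ell\beta}\le K|I|$$
for all small cubes $I\subseteq I_0$. By Step-3, $|\sigma(E\setminus E^*)|=0$. Together with Step-2, this gives $|\sigma(E)|=0$. ∎

**Remark 2.** If $G$ does not depend on $z$ and $g=\mathcal I$, Lemma 3.1 is Bates's form of the Morse–Sard theorem [5]. That theorem cannot be applied to $G-g$, because $g$ will be built from a Yosida approximation and is only Lipschitz. Step-4 is what allows all the higher derivatives to fall on $G$.

### 3.2. Main result

We first cover $\operatorname{gra}\partial f$ by smooth pieces with symmetric derivatives.

**Lemma 3.2.** *Under Assumption 2, $\operatorname{gra}\partial f$ is contained in a countable union of sets*
$$\{(y-cG(y),G(y)):y\in U\}, \tag{3.5}$$
*where $c\in\{1,\dots,n+1\}$, $U\subseteq\mathbb R^n$ is open, $G\in C^{r-1,\alpha}(U,\mathbb R^n)$, and $DG$ is symmetric.*

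*Proof.* We have $\partial f=\nabla f_1+\partial f_2$. Apply Fact 1-(iii) to $f_2$ with $i=r+1$. Locally, a stratum $X$ is the zero set of a $C^{r+1}$ submersion $H$, and $f|_X$ extends to a $C^{r,\alpha}$ function $\tilde f$. The part of $\operatorname{gra}\partial f$ over this piece of $X$ lies in the image of the $C^{r-1,\alpha}$ map
$$(x,\lambda)\mapsto(x,v),\qquad v=\nabla\tilde f(x)+DH(x)^\top\lambda,\quad x\in X,$$
whose domain is an $n$-dimensional manifold.

The derivative of this map produces the vectors $(\dot x,\dot v)=(\dot x,S\dot x+DH^\top\dot\lambda)$, where $\dot x\in T_xX$ and $S=\nabla^2\tilde f+\sum_i\lambda_i\nabla^2H_i$ is symmetric. Any two of them satisfy
$$\langle\dot v_1|\dot x_2\rangle=\langle\dot v_2|\dot x_1\rangle. \tag{3.6}$$

At a given $(x,\lambda)$, choose $c\in\{1,\dots,n+1\}$ so that $-1/c$ is not an eigenvalue of the compression of $S$ to $T_xX$. Then $\dot x+c\dot v=0$ forces $\dot x=0$ and $\dot\lambda=0$. So $y=x+cv$ is a local $C^{r-1,\alpha}$ coordinate system, in which $v=G(y)$. Substituting $\dot v=DG\dot y$ and $\dot x=\dot y-cDG\dot y$ into (3.6) shows that $DG$ is symmetric. Countably many such charts suffice. ∎

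**Theorem 3.3.** *Under Assumptions 1 and 2,*
$$(r+\alpha-1)\operatorname{rot}\mathcal M_f<d. \tag{3.7}$$
*In particular, if $r+\alpha\ge d+1$, then $\mathcal M_f=\partial\varphi$ for some $\varphi\in\Gamma_0(\mathbb R^m)$.*

*Proof.* Let $Y_c$ and $\phi_c$ be associated with $\mathcal M_f$. For each chart (3.5), apply Lemma 3.1 with $\rho=r-1$ and $g=(Y_c,0)$. There are countably many charts, and each $\phi_c$ is bi-Lipschitz. Hence, for almost every $z$ and for every chart, $\phi_c(z)$ avoids the exceptional set of Lemma 3.1 and the rank identity of Lemma 2.2-(iii) holds. Fix such a $z$.

By Minty's theorem, $z=s+p$ with $p\in\mathcal M_fs$. By (2.1), some point $((s,t),(p,0))$ lies in one of the sets (3.5). With $z_c:=s+cp=\phi_c(z)$, this reads
$$G(z_c,t)=(p,0)=(Y_c(z_c),0).$$
Since $d\ge1$, the subspace $W=W(z_c,t)$ has a codimension $\ell$ with $(r+\alpha-1)\ell<d$.

For $h_1,h_2\in W$, there are $h_1',h_2'\in\mathbb R^d$ with
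$$DG(z_c,t)(h_i,h_i')=(DY_c(z_c)h_i,0),\qquad i=1,2.$$
Symmetry of $DG$ gives $\langle DY_c(z_c)h_1|h_2\rangle=\langle DY_c(z_c)h_2|h_1\rangle$. So the skew part of $DY_c(z_c)$ maps $W$ into $W^\perp$, and its rank is at most $2\ell$. The same bound holds for the skew part of $DY_1(z)$, which proves (3.7). The last assertion follows from Lemma 2.2-(i). ∎

Taking $f_1=0$ and $r$ large yields the following.

**Corollary 3.4.** *For a proper lsc semialgebraic $f$, restricted maximal monotonicity implies hidden convexity, for all $m$ and $d$.*

## 4. Rotations below the threshold

We now construct $f$ with a prescribed reduced operator. The first task is to create enough points with $\nabla_tf=0$. The second is to destroy all unwanted ones without using another kernel variable. Functions that are nondecreasing in the first kernel coordinate $t_1$ allow us to do both.

### 4.1. Covering functions

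**Definition 4.1.** A function $f_0\in C^1(\mathbb R^m\times\mathbb R^d)$ *covers* an operator $\mathcal M$, if

(i) $f_0=0$ on $\{t_1\le0\}$, and $\partial_{t_1}f_0\ge0$ everywhere;

(ii) there is a closed nowhere dense set $C\subseteq[1,+\infty)$ such that every $(s,p)\in\operatorname{gra}\mathcal M$ admits a $t$ with $t_1\in C$ and $\nabla f_0(s,t)=(p,0)$.

**Lemma 4.2.** *The following hold.*

(i) *Let $S\in C^\infty(\mathbb R^m)$, and let $W\subseteq\mathbb R^m$ be a subspace of dimension $\ell\ge1$. If $(r+\alpha-1)\ell<d$, then $s\mapsto\nabla S(s)+W$ is covered by a $C^{r,\alpha}$ function.*

(ii) *Every Lipschitz map $M:\mathbb R^m\to\mathbb R^m$ with $M(0)=0$ is covered by a function with a globally Lipschitz gradient.*

The proof is given in Appendix A. The next lemma removes the unwanted stationary points. Put $\eta(s)=1-\exp(-\|s\|^2)$.

**Lemma 4.3.** *Let $\mathcal M$ have a closed graph, with $0\in\mathcal M0$, and let $f_0$ cover $\mathcal M-\nabla\eta$. Then there is a $C^\infty$ function $\psi$, with all derivatives bounded, such that $f=f_0+\psi$ satisfies $f\ge0$, $f(0)=0$ and $\mathcal M_f=\mathcal M$.*

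*Proof.* Take a positive $\vartheta\in C^\infty(\mathbb R)$ with bounded derivatives, such that $\vartheta'>0$ on $(-\infty,\frac12)$ and $\vartheta=1$ on $[\frac12,+\infty)$. Put $\hat f=f_0+\eta(s)\vartheta(t_1)$ and
$$\Sigma=\{(s,t):t_1\in C,\ \nabla_t\hat f(s,t)=0,\ \nabla_s\hat f(s,t)\in\mathcal Ms\}.$$
This set is closed, and $(s,t)\mapsto(s,\nabla_s\hat f(s,t))$ maps it onto $\operatorname{gra}\mathcal M$.

Write points as $(y,t_1)$, where $y$ collects all the other coordinates. Fix $x=(y_0,\tau_0)\notin\Sigma$ with $\tau_0>0$. Choose $\varepsilon\in(0,\tau_0/2)$ so that the cylinder
$$\{\|y-y_0\|\le\varepsilon,\ |t_1-\tau_0|\le2\varepsilon\}$$
misses $\Sigma$. Since $C$ is nowhere dense, there are $\tau_1$ and $\delta\in(0,\varepsilon)$ with $|\tau_1-\tau_0|<\varepsilon$ and $[\tau_1-\delta,\tau_1+\delta]\cap C=\varnothing$.

Let $\gamma$ be smooth, with values between $\tau_0$ and $\tau_1$, such that $\gamma(y_0)=\tau_0$ and $\gamma(y)=\tau_1$ for $\|y-y_0\|\ge\varepsilon$. The layer $\{|t_1-\gamma(y)|\le\delta\}$ lies in $\{t_1>0\}$ and misses $\Sigma$. Define
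$$\psi_x(y,t_1)=\zeta\big((t_1-\gamma(y))/\delta\big),$$
where $\zeta$ is smooth and nondecreasing, $\zeta=0$ on $(-\infty,-1]$, $\zeta=1$ on $[1,+\infty)$, and $\zeta'(0)>0$. Then $\psi_x$ has bounded derivatives, vanishes on $\{t_1\le0\}$, and has zero gradient on $\Sigma$. Moreover $\partial_{t_1}\psi_x\ge0$, with strict inequality near $x$.

Countably many of these neighbourhoods, belonging to points $x_1,x_2,\dots$, cover $\{t_1>0\}\setminus\Sigma$. Set
$$f=\hat f+\sum_{i\ge1}2^{-i}\|\psi_{x_i}\|_{C^i}^{-1}\,\psi_{x_i}.$$
Clearly $f\ge0$ and $f(0)=0$. We now locate the points with $\nabla_tf=0$.

- On $\{t_1>0\}\setminus\Sigma$ there are none, because $\partial_{t_1}f>0$.
- On $\Sigma$ we have $\nabla f=\nabla\hat f$, so these points contribute exactly $\operatorname{gra}\mathcal M$.
- On $\{t_1\le0\}$ we have $f=\eta\vartheta$. There $\nabla_tf=0$ forces $s=0$ and $\nabla_sf=0$, and $(0,0)\in\operatorname{gra}\mathcal M$.

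By (2.1), $\mathcal M_f=\mathcal M$. ∎

### 4.2. Main result

**Theorem 4.4.** *Let $\mathcal M$ be maximally monotone on $\mathbb R^m$, with $0\in\mathcal M0$. In each case below, there is $f:\mathbb R^m\times\mathbb R^d\to[0,+\infty)$ of the stated regularity with $f(0)=0$ and $\mathcal M_f=\mathcal M$.*

(i) *$f\in C^{r,\alpha}$, if $\mathcal Ms\subseteq\nabla S(s)+W$ for all $s$, where $S\in C^\infty$ and $W\ne\{0\}$ is a subspace with $(r+\alpha-1)\dim W<d$.*

(ii) *$\nabla f$ is globally Lipschitz, if $\mathcal M$ is a Lipschitz map on $\mathbb R^m$.*

*Proof.* Apply Lemma 4.2 to $S-\eta$ in case (i), and to $\mathcal M-\nabla\eta$ in case (ii). Then apply Lemma 4.3. ∎

**Remark 3.** (i) The normalization $0\in\mathcal M0$ can be undone by translating $f$ and adding a linear term. Taking $W=\mathbb R^m$, *every* maximally monotone operator on $\mathbb R^m$ is therefore the reduced operator of a $C^{r,\alpha}$ function whenever $r+\alpha<1+d/m$.

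(ii) In Theorem 4.4, the origin solves $\min\{f(u):Bu=0\}$, and there is no duality gap. The solution set is unbounded, in agreement with Proposition 2.3-(i). The iterates of (1.2) are stationary points of their subproblems, as in [24, Sect. 7.1], but in general not minimizers.

Theorems 3.3 and 4.4 match exactly.

**Corollary 4.5.** *Let $m\ge2$, $d\ge1$, $r\ge1$ and $\alpha\in[0,1]$.*

(i) *A monotone matrix $M$ equals $\mathcal M_f$ for some $f\in C^{r,\alpha}(\mathbb R^m\times\mathbb R^d)$, if and only if*
$$r=1\qquad\text{or}\qquad(r+\alpha-1)\operatorname{rank}(M-M^\top)<2d .$$

(ii) *Restricted maximal monotonicity implies hidden convexity for all $f\in C^{r,\alpha}(\mathbb R^m\times\mathbb R^d)$, if and only if*
$$r\ge2\qquad\text{and}\qquad r+\alpha\ge d+1. \tag{4.1}$$

*Proof.* (i) Necessity follows from Theorem 3.3 and Lemma 2.2-(ii).

For sufficiency, the case $r=1$ is Theorem 4.4-(ii), and a symmetric $M$ is realized by $f=\frac12\langle s|Ms\rangle$. Otherwise, let $\operatorname{rank}(M-M^\top)=2\ell>0$. The normal form of skew matrices gives
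$$M-M^\top=\sum_{i=1}^\ell(a_ib_i^\top-b_ia_i^\top),$$
with linearly independent $a_i$. Then $M-\sum_ia_ib_i^\top$ is symmetric, so it is the gradient of a quadratic form $S$. Apply Theorem 4.4-(i) with $W=\operatorname{span}\{a_1,\dots,a_\ell\}$.

(ii) Combine Theorem 3.3 with (i), applied to a skew matrix of rank 2. ∎

### 4.3. Large kernels

The theory in [24] is set in Hilbert spaces, and it also studies when $\mathcal T$ is well-defined, that is, single-valued with full domain. The next result shows that no amount of smoothness helps if $d=\infty$, and that well-definedness cannot replace the threshold. Part (i) uses Kupka's polynomial [15]. Part (ii) uses Hajłasz's approach [14] to Whitney's example.

**Proposition 4.6.** *The following hold.*

(i) *If the kernel is an infinite-dimensional separable Hilbert space, every monotone matrix $\mathcal M$ is the reduced operator of a continuous polynomial of degree 7.*

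(ii) *For all $m$ and $r$ there is a finite $d$ such that every maximally monotone $\mathcal M$ on $\mathbb R^m$ is the reduced operator of a $C^r$ function for which $\mathcal T$ is well-defined and continuous.*

*Proof.* In both cases we take $t=(x,\tau)$, with $\tau\in\mathbb R$, and
$$f(s,x,\tau)=\langle s|\Psi(x)\rangle+\tfrac13\tau^3+\tau H(s,x).$$
Here $H\ge0$, and $D\Psi(x)=0$ whenever $H(s,x)=0$. Since $\partial_\tau f=\tau^2+H$, we have $\nabla_tf=0$ exactly when $\tau=0$ and $H=0$. Hence
$$\operatorname{gra}\mathcal M_f=\{(s,\Psi(x)):H(s,x)=0\}.$$

(i) Let the sequence $(a_i^3)$ list $2^{-1},2^{-2},\dots$ together with infinitely many copies of $1$ and of $-1$. On $\ell^2(\mathbb N)$, put $\psi(x)=\sum_i(3a_ix_i^2-2x_i^3)$. Its critical points are the square-summable $x$ with $x_i\in\{0,a_i\}$, and there $\psi(x)=\sum_{x_i\ne0}a_i^3$. So every real number is a critical value. For $x=(x^1,\dots,x^m)\in(\ell^2)^m$, take
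$$\Psi(x)=(\psi(x^1),\dots,\psi(x^m)),\qquad H(s,x)=\|\Psi(x)-\mathcal Ms\|^2+\sum_{j=1}^m\|\nabla\psi(x^j)\|^2 .$$

(ii) By Assouad's theorem [3], for some $d$ there is $\iota:\mathbb R^m\to\mathbb R^{d-1}$ such that $\|\iota(p)-\iota(p')\|^{r+1}$ is comparable to $\|p-p'\|$. Its image is closed. By Whitney's extension theorem [22], $\iota^{-1}$ extends to a $C^r$ map $\Psi$ with $D\Psi=0$ on this image. Take a smooth $H\ge0$ whose zero set is the closed set $\{(s,\iota(p)):p\in\mathcal Ms\}$. Then $\mathcal M_f=\mathcal M$ and
$$\mathcal T(z,t')=\big(J_{\mathcal M}z,\ \iota(z-J_{\mathcal M}z),\ 0\big). \qquad ∎$$

## 5. Application to the augmented Lagrangian method

Fix $m\ge2$, $d\ge1$ and a class $C^{r,\alpha}$. Define the worst-case feasibility error of (1.2) after $k$ steps as
$$\varepsilon_k:=\sup\frac{\|Bu^k\|}{\|q^0-q^\star\|}.$$
The supremum is over all $f\in C^{r,\alpha}$ satisfying Assumption 1, all multipliers $q^\star\in\mathcal M_f0$, and all $q^0\ne q^\star$.

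The two rates below are known for the PPM with subdifferentials [13] and with general maximally monotone operators [12], respectively. The new point is which of them governs the non-convex ALM.

**Corollary 5.1.** *For every $k\ge2$,*
$$\varepsilon_k=\begin{cases}\dfrac1k,&\text{if (4.1) holds},\\[2mm] \dfrac1{\sqrt k}\Big(1-\dfrac1k\Big)^{(k-1)/2},&\text{otherwise}.\end{cases}$$
*Under (4.1), the bound $\|Bu^k\|\le\|q^0-q^\star\|/k$ holds for all $f$ satisfying Assumptions 1 and 2.*

*Proof.* Suppose (4.1) holds. By Theorem 3.3, $\mathcal M_f^{-1}=\partial\varphi^*$, and $q^\star$ minimizes $\varphi^*$. The vectors $s^i:=Bu^i=q^{i-1}-q^i$ belong to $\partial\varphi^*(q^i)$, and their norms are nonincreasing. Since $\varphi^*(q^i)-\varphi^*(q^{i+1})\ge\|s^{i+1}\|^2$, we get, for $1\le i\le k$,
$$\langle s^i|q^i-q^\star\rangle\ge\varphi^*(q^i)-\varphi^*(q^\star)\ge(k-i)\|s^k\|^2 .$$
Therefore
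$$\|q^{i-1}-q^\star\|^2-\|q^i-q^\star\|^2=\|s^i\|^2+2\langle s^i|q^i-q^\star\rangle\ge\big(1+2(k-i)\big)\|s^k\|^2 .$$
Summing over $i$ gives $k^2\|s^k\|^2\le\|q^0-q^\star\|^2$.

For tightness, take $f(s,t)=\|s\|^{2j}/(2j)$, $q^\star=0$ and $\|q^0\|=k$. As $j\to\infty$, the nonexpansive maps $J_{\mathcal M_f}$ converge pointwise to the projection onto the unit ball. Since $Bu^i=J_{\mathcal M_f}q^{i-1}$, it follows that $\|Bu^k\|\to1$.

Now suppose (4.1) fails. By [12], the PPM for any maximally monotone operator with a zero $q^\star$ satisfies
$$\|q^{k-1}-q^k\|^2\le\tfrac1k\big(1-\tfrac1k\big)^{k-1}\|q^0-q^\star\|^2 .$$
By Corollary 4.5-(i), there is $f\in C^{r,\alpha}$ with
$$\mathcal M_f^{-1}=\begin{bmatrix}0&-a\\ a&0\end{bmatrix}\oplus I_{m-2},\qquad a=(k-1)^{-1/2}.$$
For $q^0=e_1$ and $q^\star=0$, this gives $\|Bu^k\|^2=a^2(1+a^2)^{-k}=\frac1k(1-\frac1k)^{k-1}$. ∎

## 6. Concluding remarks

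Above the threshold (4.1), and for all lsc semialgebraic functions, restricted maximal monotonicity admits non-convex objectives but no new reduced iterations: each one already comes from a convex problem. Below the threshold, minimization problems attain the worst-case rate of general monotone inclusions. There is no direct analogue for Douglas–Rachford splitting, whose operator can fail to be a proximal mapping even for convex functions [6].

Two questions remain open.

- What is the least $d$ for which hidden convexity can fail in $C^r$ while $\mathcal T$ is well-defined and continuous? Proposition 4.6-(ii) shows only that it is finite.
- Which nonlinear operators arise in a given class $C^{r,\alpha}$? Theorem 3.3 gives a necessary condition and Theorem 4.4 a sufficient one. We have shown that they agree for matrices.

## Appendix A. Proof of Lemma 4.2

**Cut-off functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac54]$, vanishes outside $[-\frac13,\frac43]$, and is monotone on each of the two remaining intervals. Then $\Omega(\tau)=\int_{-\infty}^\tau|\chi'|$ is smooth.

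For $I=[a,a+\delta]$, put $\chi_I(\tau)=\chi((\tau-a)/\delta)$ and $\Omega_I(\tau)=\Omega((\tau-a)/\delta)$, so that $\Omega_I'=|\chi_I'|$. For a cube $R$ of side $\delta$, let $\chi_R$ be the tensor product of the functions $\chi_I$ of its edges.

The *collar* of $R$ is the set of points whose sup-norm distance to $R$ lies in $[\delta/4,\delta/3]$. The functions $\chi_R$ and $\Omega_I$ are locally constant outside the collars of $R$ and $I$, respectively.

**Cantor systems.** Given an integer $b\ge2$, put $\theta=1/(2b+1)$. Starting from $[0,1]$, repeatedly cut each interval into $2b+1$ equal closed parts and keep the $b$ even-numbered ones. Let $\mathscr I_k$ be the family of the $b^k$ intervals of generation $k$, and let $C_b\subset(0,1)$ be the limit set.

We use the following observation. Suppose that, in a system of cubes, those of generation $k$ have side $\theta^k$ and mutual sup-norm distances at least $\theta^k$, and that each lies in a cube of generation $k-1$. Then *all collars are pairwise disjoint and miss the limit set*. Indeed, collars of the same generation are disjoint because $2/3<1$. The limit set and all later collars lie within $\theta^{k+1}/3<\theta^k/4$ of the cubes of generation $k$, so they miss the collars of that generation.

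*Proof of (i).* Identify $W$ with $\mathbb R^\ell$ by an orthonormal basis. Choose $\gamma$ with $r+\alpha-1<\gamma<d/\ell$, and put $N=\lceil2\theta^{-\gamma}\rceil$. Let $\mathscr W$ be the set of functions
$$\omega(y)=\sum_{i=1}^\ell j_i\,\pi_i(y_i),\qquad j_i\in\mathbb Z\cap[-N,N],\quad\pi_i\in\{\sin,\cos\}.$$
Since $\gamma\ell<d$, we can fix $b$ so large that
$$\#\mathscr W\le\big(8(2b+1)^\gamma+6\big)^\ell\le b^d .$$
Since $\frac12\le\max(|\sin|,|\cos|)\le1$, we have
$$\min_{\omega\in\mathscr W}\|\xi-\nabla\omega(y)\|_\infty\le1,\qquad\text{whenever }y\in\mathbb R^\ell\text{ and }\|\xi\|_\infty\le\theta^{-\gamma}. \tag{A.1}$$

Assign a function $\omega_R\in\mathscr W$ to every product cube $R\in\mathscr I_k^d$, $k\ge1$, so that all of $\mathscr W$ occurs among the $b^d$ children of each cube. Define $F=\sum_{k\ge1}F_k$, where
$$F_k(y,t)=\theta^{k(1+\gamma)}\Big(\sum_{R\in\mathscr I_k^d}\chi_R(t)\,\omega_R(\theta^{-k}y)+\ell N\sum_{I\in\mathscr I_k}\Omega_I(t_1)\Big).$$
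Near any point, at most one term of each sum is non-constant. Hence
$$\|F_k\|_\infty\le K\theta^{k\gamma},\qquad\|D^iF_k\|_\infty\le K\theta^{k(1+\gamma-i)}\quad(1\le i\le r+1).$$
By interpolation, the $\alpha$-Hölder seminorm of $D^rF_k$ is at most $K\theta^{k(1+\gamma-r-\alpha)}$. The series therefore converges in $C^{r,\alpha}$. Since $|\omega_R|\le\ell N$ and $\Omega_I'=|\chi'_I|$, we have $\partial_{t_1}F\ge0$. Also, $F$ vanishes on $\{t_1\le0\}$ and is constant on $\{t_1\ge1\}$.

Let $y\in\mathbb R^\ell$ and $\|\xi\|_\infty\le1$. By (A.1) and induction, we can choose nested cubes $R_k\in\mathscr I_k^d$ with
$$\Big\|\xi-\sum_{i=1}^k\theta^{i\gamma}\,\nabla\omega_{R_i}(\theta^{-i}y)\Big\|_\infty\le\theta^{k\gamma}.$$
Their common point $t\in C_b^d$ avoids all collars, so $\nabla F(y,t)=(\xi,0)$.

Finally, let $S_j\in C_c^\infty(\mathbb R^m)$ agree with $S$ on $\{\|s\|<j\}$, and let $\mathcal P_W$ be the orthogonal projection onto $W$. Put
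$$f_0(s,t)=\sum_{j\ge1}\Big(\chi(t_1-2j)S_j(s)+\|S_j\|_\infty\,\Omega(t_1-2j)+j\,F(\mathcal P_Ws,\,t-2je_1)\Big).$$
This sum is locally finite and satisfies Definition 4.1-(i). Near the slab $2j\le t_1\le2j+1$, only the $j$-th summand is non-constant. Given $p\in\nabla S(s)+W$, take $j>\|s\|$ so large that $\xi=(p-\nabla S(s))/j$ has $\|\xi\|_\infty\le1$. The previous paragraph then gives Definition 4.1-(ii), with $C=\bigcup_{j\ge1}(2j+C_b)$. ∎

*Proof of (ii).* Let $M$ be $L$-Lipschitz, and take $b=2^m$. We build a system of cubes $R\times I\subset\mathbb R^m\times\mathbb R$, starting from $[-\frac12,\frac12]^m\times[0,1]$.

Given $R\times I$, cut $R$ into $(2b+1)^m$ equal closed cubes. Colour them with $b$ colours according to the parities of their $m$ indices. Pair each cube of colour $i$ with the $i$-th child of $I$. Siblings of the same colour are separated in $s$, and siblings of different colours are separated in the last variable. So the observation on collars applies. In every generation, the cubes $R$ still cover $[-\frac12,\frac12]^m$.

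Let $c_R$ be the centre of $R$, and let $\hat R$ be its parent. Define $h=\sum_{k\ge1}h_k$, where
$$h_k(s,\tau)=\sum_{R\times I}\chi_{R\times I}(s,\tau)\,\big\langle M(c_R)-M(c_{\hat R})\,\big|\,s-c_R\big\rangle+mL\theta^{2k-1}\sum_{I\in\mathscr I_k}\Omega_I(\tau)$$
and the first sum runs over generation $k$. On the support of $\chi_{R\times I}$, the affine factor is at most $mL\theta^{2k-1}$ in absolute value, and its gradient has norm at most $\sqrt mL\theta^{k-1}$. Hence $\partial_\tau h_k\ge0$ and
$$\|h_k\|_\infty+\|\nabla h_k\|_\infty\le KL\theta^k,$$
with $K$ depending only on $m$.

Each individual term has a Hessian bounded by $KL$ and supported in its collar. The collars of the cubes $R\times I$ are pairwise disjoint, and so are those of the intervals $I$. All partial sums therefore have Hessians bounded by $2KL$, and $\nabla h$ is $2KL$-Lipschitz. Also, $h$ vanishes on $\{\tau\le0\}$ and is constant on $\{\tau\ge1\}$.

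For $s\in[-\frac12,\frac12]^m$, choose nested cubes $R_k\times I_k$ with $s\in R_k$, and let $\tau\in C_b$ be the common point of the $I_k$. Since $M(c_{R_0})=M(0)=0$,
$$\nabla h(s,\tau)=\Big(\sum_{k\ge1}\big(M(c_{R_k})-M(c_{R_{k-1}})\big),\,0\Big)=(M(s),0).$$

Let $h^{(j)}$ be the function obtained in this way from the $L$-Lipschitz map $s\mapsto2^{-j}M(2^js)$, and put
$$f_0(s,t)=\sum_{j\ge0}4^j\,h^{(j)}\big(2^{-j}s,\ 2^{-j}t_1-1\big).$$
The sum is locally finite. The gradient of the $j$-th summand is $2KL$-Lipschitz and vanishes outside the slab $2^j<t_1<2^{j+1}$. These slabs are disjoint, so $\nabla f_0$ is globally Lipschitz. The function $f_0$ covers $M$, with $C=\bigcup_{j\ge0}2^j(1+C_b)$. ∎
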